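\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Zooming Regret for Lipschitz Reinforcement Learning\\
in $\Theta(\log\log K)$ Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Adaptive discretization learns an MDP with continuous states and actions
with regret $\widetilde\cO(K^{(z+1)/(z+2)})$ over $K$ episodes, where $z$
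is the zooming dimension, but it may change its policy after every
episode. We show that $\cO(\log\log K)$ batches give the same rate when
the rewards are Lipschitz and the transitions are Lipschitz in total
variation. The algorithm does not know $z$. It sets each new resolution by
counting the surviving state--action cubes, as Count-Adaptive BLiN does
for bandits. It then learns how to reach the refined cubes in a number of
batches that does not depend on how many there are. For fixed horizon,
ambient dimension and Lipschitz constant, a matching lower bound shows
that the batch complexity of zooming regret is $\Theta(\log\log K)$.
\end{abstract}

\section{Setup and relation to earlier results}

We consider an episodic MDP with horizon $H$, states $\cS=[0,1]^{d_S}$ and
actions $\A=[0,1]^{d_A}$, where $d_A\ge1$. Put $d=d_S+d_A$, and measure
distances in $\|\cdot\|_\infty$. Each episode starts at an independent
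draw $x_1$ from a fixed unknown distribution. At step $h$, the pair
$p=(x_h,a_h)$ produces a reward $y_h\in[0,1]$ with mean $\mu_h(p)$ and a
state $x_{h+1}\sim P_h(\cdot\mid p)$. For a known $L\ge1$, we assume
\begin{equation}
  |\mu_h(p)-\mu_h(p')|\le L\|p-p'\|_\infty,
  \qquad
  \sup_E|P_h(E\mid p)-P_h(E\mid p')|\le L\|p-p'\|_\infty .
  \label{eq:lip}
\end{equation}
This is the continuity condition used in \cite{ortner,kar}. The
transitions need not have densities, and no reachability or mixing
condition is imposed.

Write $P_hf(p)=\int f\,dP_h(\cdot\mid p)$ and
$\gap_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. The symbol $\E_\pi$ denotes
expectation over a fresh episode of the policy $\pi$, with all
data-dependent functions held fixed. Before each \emph{batch}, the learner
chooses its length and one policy, which may be a finite mixture of Markov
policies. It receives the trajectories when the batch ends. If $\pi^t$ is
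the policy of episode $t$, the regret is
\[
  R(K)=\sum_{t=1}^K\E_{\pi^t}\Bigl[V_1^\star(x_1)-\sum_hy_h\Bigr]
      =\sum_{t=1}^K\E_{\pi^t}\sum_h\gap_h(x_h,a_h).
\]

Let $X_h\subseteq\cS$ be any set that contains $x_h$ almost surely under
every policy. The learner need not know it, and $X_h=\cS$ is always
allowed. Define
\[
  \kappa:=2^{12}LH^3,
  \qquad
  \Delta_h(x,a):=\max\{\gap_h(x,a),\dist(x,X_h)\}.
\]
For $\ell\in\{1,\frac12,\frac14,\ldots\}$, partition $[0,1]^d$ into dyadic
cubes of edge $\ell$. Let $N_\ell$ be the number of these cubes that meet
$\{\Delta_h\le\kappa\ell\}$, summed over $h$. Our bounds hold for every
$z\ge0$ and $C_z$ such that
\begin{equation}
  N_\ell\le C_z\ell^{-z}\qquad\text{for all dyadic }\ell\le1.
  \label{eq:zoom}
\end{equation}
Taking $\ell=1$ shows that $C_z\ge1$. For $X_h=\cS$, this is the zooming
condition of \cite{cao} with a different constant in the near-optimal set.
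A set of diameter $\cO(\kappa\ell)$ meets $\cO(\kappa)^d$ cubes of edge
$\ell$, so their condition implies \eqref{eq:zoom} with the same $z$ and a
constant larger by at most $H\cdot\cO(\kappa)^d$. A smaller $X_h$ can only
reduce $N_\ell$.

Cao and Krishnamurthy \cite{cao}, building on \cite{sinclair}, obtain
regret $\widetilde\cO(K^{(z+1)/(z+2)})$ with an update after every
episode. This exponent is optimal already for bandits
\cite{kleinberg,slivkins}. For tabular MDPs, $\cO(H+\log\log K)$ batches
suffice \cite{zhang}. However, that regret bound contains a term of order
$S^{11/2}A^{9/2}$ in the numbers of states and actions, which exceeds $K$
on a grid of edge $K^{-1/(d+2)}$. Low-switching algorithms for general
function classes \cite{kong,zhao} have switching bounds that scale with an
eluder-type dimension, which is polynomial in $K$ for Lipschitz classes.
The survey \cite[Section~7.3]{yin} lists learning with $\cO(\log\log K)$
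batches beyond linear MDPs as an open problem. We settle it for the class
\eqref{eq:lip}, at the zooming rate. Our assumptions are stronger than
those of the fully sequential result \cite{cao}, which needs only
Lipschitz optimal values and allows adversarial initial states. Our
dependence on $H$ is also larger, and we do not claim that it is optimal.

For Lipschitz bandits, Feng, Huang and Wang \cite{blin} obtain
$\cO(\log\log K)$ batches when $z$ is known. Feng \cite{feng} removes this
knowledge by computing the next edge length from the number of surviving
cubes. We take that rule and its scale analysis from \cite{feng}. Two
further difficulties arise in an MDP. First, bad actions survive at states
that are rarely reached, so \eqref{eq:zoom} does not bound the number of
survivors at a common scale. We count them on a partition whose local
scale follows the local uncertainty. Second, a surviving cube cannot be
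sampled on demand. The learner has to find policies that reach
polynomially many cubes, with too few samples to estimate the transition
matrix between them. The procedure Cover below does this.

Cover draws on several known devices: exponential weights at each state
\cite{ekm}, policy covers built from exploration bonuses \cite{pcpg}, and
the reuse of data across slowly changing policies \cite{copoe}. Its gains
are divided by the current value, as in reward-weighted updates
\cite{dayan} and multiplicative algorithms for optimal design
\cite{silvey}. Eliminating actions by upper and lower bounds on $Q^\star$
goes back to \cite{emm}.

For $K\ge3$, with natural logarithms, let
\[
  \iota:=3\log(\kappa K),
  \qquad
  D:=120\,dH^3\iota^2,
  \qquad
  B_0:=\lceil2(d+2)\log\log K\rceil .
\]
The algorithm works in phases and maintains a triple $(\Omega,G,r)$. The
set $\Omega_h\subseteq\cS\times\A$ consists of the pairs still allowed at
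step $h$, the function $G_h:\cS\to[0,H]$ measures uncertainty, and $r>0$
is the current scale. Let $\Pi(\Omega)$ be the set of all policies,
possibly history-dependent, that always choose $(x_h,a_h)\in\Omega_h$. We
write $\ell(c)$ for the edge of a cube $c$, and regard cubes at different
steps as distinct.

\paragraph{Survivors and cells.}
For each $h$, start from $[0,1]^d$ and recursively split a cube $c$ into
its $2^d$ children whenever
\begin{equation}
  G_h(x)+\kappa r\le\kappa\ell(c)
  \qquad\text{for some }(x,a)\in c\cap\Omega_h .
  \label{eq:split}
\end{equation}
The \emph{survivors} are the unsplit cubes that meet $\Omega_h$. Let $Z$
be their total number over all $h$.

Given a power of two $\lambda$, divide each survivor into $\lambda^d$
equal cubes. Those that meet $\Omega_h$ form the set $\cC_h$ of
\emph{cells}. Let $\cC_h(x)$ consist of the cells that contain some
$(x,a)\in\Omega_h$. For each $c\in\cC_h(x)$, fix one such action,
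piecewise constant in $x$. Choosing $c$ at $x$ means playing this action.
We write $c_h$ for the cell containing $(x_h,a_h)$. The parameters of the
phase are
\begin{equation}
\begin{gathered}
  M=\sum_h|\cC_h|,\qquad r'=\frac r\lambda,\qquad \eta=2LHr',\\
  n=\left\lceil\frac{16HM\iota}{\eta^2}\right\rceil,\qquad
  J=\left\lceil12dH^3\log\frac2{r'}\right\rceil,\qquad
  I=\left\lfloor2\log\frac1\eta\right\rfloor .
\end{gathered}
\label{eq:param}
\end{equation}

\paragraph{Cover.}
This procedure computes Markov policies $\pi_1,\ldots,\pi_J$, starting
with $\pi_{1,h}(\cdot\mid x)$ uniform on $\cC_h(x)$. Divide
$\{1,\ldots,J\}$ into consecutive blocks of length $I$, the last possibly
shorter. A block with first index $j_0$ uses \emph{one batch}. The batch
runs $\pi_{j_0}$ and supplies a separate group of $n$ episodes for each
pair $(j,h)$ with $j$ in the block.

After the batch, process the groups with $j$ increasing and, for each $j$,
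with $h$ decreasing. Put $u_{j,H+1}=0$. Accept each episode of group
$(j,h)$ independently with probability
\begin{equation}
  \eta\prod_{i=1}^H
  \frac{\pi_{j,i}(c_i\mid x_i)}{\pi_{j_0,i}(c_i\mid x_i)} .
  \label{eq:accept}
\end{equation}
For $c\in\cC_h$, let $k$ be the number of accepted episodes that visit
$c$, and let $\wh v_j(c)$ be their average of $u_{j,h+1}(x_{h+1})$. Set
\begin{equation}
  U_j(c)=\min\left\{H-h+1,\
  \Bigl(1+\frac1H\Bigr)\wh v_j(c)+2\sqrt{\frac{\eta\iota}{k}}
  +\frac{2H^2\iota}{k}+HL\ell(c)\right\},
  \label{eq:critic}
\end{equation}
with $U_j(c)=H-h+1$ if $k=0$. Thus $U_j(c)>0$. Define
\[
  u_{j,h}(x)=\sum_{c\in\cC_h(x)}\pi_{j,h}(c\mid x)U_j(c),
  \qquad
  g_{j,h}(x,c)=\frac{U_j(c)}{u_{j,h}(x)},
  \qquad
  \bar g_{j,h}=\min\{g_{j,h},3H\},
\]
and update
\begin{equation}
  \pi_{j+1,h}(c\mid x)\ \propto\
  \pi_{j,h}(c\mid x)\exp\!\left(\frac{\bar g_{j,h}(x,c)}{6H^2}\right),
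  \qquad c\in\cC_h(x).
  \label{eq:update}
\end{equation}

\paragraph{Eliminate.}
Run the uniform mixture of $\pi_1,\ldots,\pi_J$ for one batch, divided
into $H$ groups of $Jn$ episodes. For $c\in\cC_h$, let $k(c)$ count the
episodes of group $h$ that visit $c$. Let $\wh E_cf$ be their average of
$y_h+f(x_{h+1})$, and put
\[
  \beta(c)=H\min\bigl\{1,\sqrt{\iota/k(c)}\bigr\}+HL\ell(c).
\]
If $k(c)=0$, the average is $0$ and the minimum is $1$. Starting from
$\ov V_{H+1}=\un V_{H+1}=0$, compute for $h=H,\ldots,1$
\begin{align*}
  \ov Q(c)&=\min\{H-h+1,\ \wh E_c\ov V_{h+1}+\beta(c)\},
  &\ov V_h(x)&=\max_{c\in\cC_h(x)}\ov Q(c),\\
  \un Q(c)&=\max\{0,\ \wh E_c\un V_{h+1}-\beta(c)\},
  &\un V_h(x)&=\max_{c\in\cC_h(x)}\un Q(c).
\end{align*}
Let $W_h(x)=\max_{c\in\cC_h(x)}(\ov Q(c)-\un Q(c))$. The procedure returns
\[
  \Omega_h'=\{(x,a)\in\Omega_h:\ov Q(c)\ge\un V_h(x)
  \text{ for the cell }c\ni(x,a)\},
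  \qquad
  G_h'=\min\{H,2W_h\}.
\]
Backward induction gives $0\le\un Q(c)\le\ov Q(c)\le H-h+1$ for any data,
so every state keeps at least one action. All sets and functions above are
piecewise constant on a finite dyadic grid.

\begin{algorithm}[H]
\caption{Count, Cover and Eliminate}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cS$, $\A$, $H$, $L$ and $K$.
\STATE Set $\Omega_h=\cS\times\A$ and $G_h\equiv H$ for all $h$, and
$r=H/\kappa$.
\FOR{$m=1,\ldots,B_0$}
  \STATE Count the survivors $Z$ of $(\Omega,G,r)$ and set
  $\gamma=DZ/(Kr^2)$.
  \STATE If $\gamma>4^{-(d+2)}$, leave the loop.
  \STATE Let $\lambda$ be the largest power of two with
  $\lambda\le\gamma^{-1/[2(d+2)]}$. Form the cells and the parameters
  \eqref{eq:param}.
  \STATE If fewer than $2HJn$ episodes remain, leave the loop.
  \STATE Run Cover and then Eliminate. Replace $(\Omega,G,r)$ by
  $(\Omega',G',r')$.
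\ENDFOR
\STATE \textbf{Cleanup:} run any policy in $\Pi(\Omega)$ for the remaining
episodes, as one batch.
\end{algorithmic}
\end{algorithm}

The algorithm uses none of $z$, $C_z$ and $X_h$. The reason Cover needs so
few batches is that estimating values to accuracy $\eta$ takes about
$M/\eta^2$ episodes, while locating the poorly covered cells takes only
about $M/\eta$. The spare factor $1/\eta$ pays for the rejection step
\eqref{eq:accept}, so that one batch supports about $\log(1/\eta)$ policy
updates. For fixed $d$, $H$ and $L$, this is a constant fraction of all
the updates required.

\section{Regret and batch complexity}

\begin{theorem}[Zooming regret in doubly logarithmically many batches]
\label{thm:upper}
Let $K\ge3$, assume \eqref{eq:lip} and \eqref{eq:zoom}, and put
\[
  \rho:=\left(\frac{2^d\iota DC_z}{K}\right)^{1/(z+2)} .
\]
With probability at least $1-K^{-2}$, Algorithm~\ref{alg:main} has regret
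\begin{equation}
  R(K)\le(B_0+2^{d+2})H\kappa K\rho,
  \label{eq:main}
\end{equation}
that is,
\[
  R(K)\le2^{12}LH^4(B_0+2^{d+2})
  \bigl(120\cdot2^ddH^3\iota^3C_z\bigr)^{\frac1{z+2}}
  K^{\frac{z+1}{z+2}} .
\]
On every run, the number of batches is at most
\[
  14dH^3(2+\log L)B_0+1=\cO_{d,H,L}(\log\log K).
\]
\end{theorem}

\begin{proof}
Call a triple $(\Omega,G,r)$ \emph{valid} if it has the following three
properties.
\begin{enumerate}
\item[(V1)] For each $h$, $\Omega_h$ contains every pair with $\gap_h=0$.
\item[(V2)] For each $h$, $\Delta_h(x,a)\le G_h(x)$ on $\Omega_h$.
\item[(V3)] For each $\pi\in\Pi(\Omega)$,
$\E_\pi\sum_hG_h(x_h)\le H\kappa r$.
\end{enumerate}
The initial triple is valid. Under a valid triple, an episode of any
policy in $\Pi(\Omega)$ has regret at most $H\kappa r$.

We begin with two deterministic properties of the policy updates and a
concentration event. We then show that Cover explores well enough for
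every policy in $\Pi(\Omega)$, so that Eliminate preserves validity. The
last part uses the survivor count to control the cost of a phase and the
decrease of $r$. Since $r$ never increases, we always have
\begin{equation}
  r\le H/\kappa,\qquad \eta\le 2^{-11}/H.
  \label{eq:small}
\end{equation}

\paragraph{Stability of the policy updates.}
The exponent in \eqref{eq:update} lies in $[0,1/(2H)]$, so the normalizing
constant is at least $1$ and $\pi_{j+1,h}\le e^{1/(2H)}\pi_{j,h}$. The
product in \eqref{eq:accept} is therefore at most
$e^{(j-j_0)/2}\le e^{I/2}\le1/\eta$, and \eqref{eq:accept} is a
probability.

For $0\le s\le1/(2H)$ we have $e^s\le1+(1+\frac1{2H})s$. Also,
$\sum_c\pi_{j,h}(c\mid x)g_{j,h}(x,c)=1$. Hence the normalizing constant
is at most $\exp((1+\frac1{2H})/(6H^2))$. Rule \eqref{eq:split} only
splits cubes of edge at least $r$, so every cell has edge at least $r'/2$.
Since the cells at one step are disjoint,
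$\pi_{1,h}(c\mid x)\ge(r'/2)^d$. Multiplying the $J$ updates and using
$\pi_{J+1,h}\le1$ gives, for every $h$, $x$ and $c\in\cC_h(x)$,
\begin{equation}
  \frac1J\sum_{j=1}^J\bar g_{j,h}(x,c)
  \le1+\frac1{2H}+\frac{6H^2d\log(2/r')}{J}
  \le1+\frac1H .
  \label{eq:hedge}
\end{equation}

\paragraph{Concentration with reused batches.}
If $k$ is binomial with mean $\xi$, each side of
\begin{equation}
  \xi/2-\iota\le k\le2\xi+\iota
  \label{eq:count}
\end{equation}
fails with probability at most $e^{-\iota}$. If $\wh v$ is the average of
$k\ge1$ i.i.d.\ variables in $[0,H]$ with mean $v$, the same failure bound
holds for each of
\begin{equation}
  v\le\Bigl(1+\frac1H\Bigr)\wh v+\frac{2H^2\iota}k,
  \qquad
  \wh v\le\Bigl(1+\frac1H\Bigr)v+\frac{H^2\iota}k .
  \label{eq:mult}
\end{equation}
These are Chernoff bounds. They follow from
$\E e^{sY}\le\exp((e^s-1)\E Y)$ for $Y\in[0,1]$, with $s=\pm1$ and
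$s=\pm1/H$, using $e^s-1\le s+s^2$ and $1-e^{-s}\ge s/(1+s)$ on $[0,1]$.

Reveal the groups of episodes in the order in which they are processed.
Just before group $(j,h)$ of Cover is revealed, the policy $\pi_j$ and the
function $u_{j,h+1}$ are determined, and the group still consists of $n$
independent episodes of $\pi_{j_0}$. The product in \eqref{eq:accept} is
the likelihood ratio of the two trajectory laws. Each episode is thus
accepted with probability $\eta$, and an accepted episode has the law of
$\pi_j$. For $c\in\cC_h$, put
\[
  q_j(c)=\Pr_{\pi_j}(c_h=c),
  \qquad
  v_j(c)=\E_{\pi_j}[u_{j,h+1}(x_{h+1})\mid c_h=c],
\]
where the second quantity is only needed when $q_j(c)>0$. The count $k$ in
\eqref{eq:critic} is binomial with mean $n\eta q_j(c)$. Given $k\ge1$, the
terms of $\wh v_j(c)$ are i.i.d.\ with mean $v_j(c)$. So \eqref{eq:count}
and \eqref{eq:mult} apply.

In Eliminate, $\ov V_{h+1}$ and $\un V_{h+1}$ are likewise determined
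before group $h$ is revealed. The count $k(c)$ is binomial with mean
$n\sum_jq_j(c)$, so \eqref{eq:count} applies to it. By \eqref{eq:lip}, for
any $f:\cS\to[0,H-h]$,
\begin{equation}
  P_hf\ \text{ and }\ \mu_h+P_hf\ \text{ each vary by at most }
  HL\ell(c)\text{ on }c.
  \label{eq:osc}
\end{equation}
Together with Hoeffding's inequality, this shows that, except with
probability $4e^{-\iota}$,
\begin{equation}
  |\wh E_cf-(\mu_h+P_hf)(p)|\le\beta(c)
  \qquad\text{for all }p\in c\text{ and }
  f\in\{\ov V_{h+1},\un V_{h+1}\}.
  \label{eq:hoeff}
\end{equation}
When $k(c)\le\iota$, this holds trivially because $\beta(c)\ge H$.

Let $\cE$ be the event that all these inequalities hold for every
processed group and every cell at its step, and that every observed state
$x_h$ lies in $X_h$. A group has at least $n\ge M$ episodes, so a run
contains at most $K$ group--cell pairs. Each fails with conditional
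probability at most $6e^{-\iota}$. Summing these conditional probabilities
gives
\[
  \Pr(\cE^c)\le6Ke^{-\iota}\le K^{-2}.
\]
From now on we work on $\cE$ and fix a valid triple $(\Omega,G,r)$ reached
by the algorithm.

\paragraph{Number and size of the survivors.}
Any completed phase has $\gamma<1$, and hence
\begin{equation}
  r'=r/\lambda\ge r\sqrt\gamma=\sqrt{DZ/K}\ge K^{-1/2}.
  \label{eq:rmin}
\end{equation}
Thus every scale reached is at least $1/(\kappa K)$, and there are at most
$\iota$ dyadic numbers in $[r,1]$.

The unit cube is split because $G_h+\kappa r\le2H\le\kappa$, so every
survivor has a parent. By \eqref{eq:split} and (V2), a split cube of edge
$\ell$ has $\ell\ge r$ and meets $\{\Delta_h\le\kappa\ell\}$. Therefore
\begin{equation}
  Z\le2^d\sum_{\ell\ge r}N_\ell\le2^d\iota C_zr^{-z},
  \qquad\text{and so}\qquad
  \gamma\le(\rho/r)^{z+2}.
  \label{eq:gamma}
\end{equation}
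On the other hand, a survivor is not split. The survivor containing
$(x,a)\in\Omega_h$ therefore has edge less than $G_h(x)/\kappa+r$. Suppose
that a phase is run from this triple. Dividing by $\lambda$ and applying
(V3) yields
\begin{equation}
  L\,\E_\pi\sum_h\ell(c_h)\le\frac{2LHr}\lambda=\eta
  \qquad\text{for all }\pi\in\Pi(\Omega).
  \label{eq:bias}
\end{equation}
Some cells may be large, but no allowed policy visits them often.

\paragraph{Two bounds on the exploration values.}
For the analysis, define
\[
  b_j(c):=\min\left\{1,\sqrt{\frac{\iota}{nq_j(c)}}\right\},
  \qquad
  b(c):=\min_{j\le J}b_j(c),
\]
with $b_j(c)=1$ if $q_j(c)=0$. We first claim that
\begin{equation}
  U_j(c)\ge b_j(c)+P_hu_{j,h+1}(p)
  \qquad\text{for all }p\in c\in\cC_h .
  \label{eq:optimism}
\end{equation}
If $U_j(c)=H-h+1$, this follows from $u_{j,h+1}\le H-h$. Otherwise
$2H^2\iota/k<H$, so $k>2\iota$, and \eqref{eq:count} gives
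$k\le4n\eta q_j(c)$. Then $2\sqrt{\eta\iota/k}\ge b_j(c)$. By
\eqref{eq:mult} and \eqref{eq:osc}, the other three terms in
\eqref{eq:critic} sum to at least
$v_j(c)+HL\ell(c)\ge P_hu_{j,h+1}(p)$. This proves \eqref{eq:optimism}.

In the other direction, every cell with $q_j(c)>0$ satisfies
\begin{equation}
  U_j(c)\le\Bigl(1+\frac1H\Bigr)^2v_j(c)
  +4\sqrt{\frac{\iota}{nq_j(c)}}
  +\frac{16H^2\iota}{n\eta q_j(c)}+HL\ell(c).
  \label{eq:upperU}
\end{equation}
Indeed, if $n\eta q_j(c)<4\iota$, the third term alone exceeds $H$.
Otherwise \eqref{eq:count} gives $k\ge n\eta q_j(c)/4$, and we substitute
this and the second part of \eqref{eq:mult} into \eqref{eq:critic}.

Multiply \eqref{eq:upperU} by $q_j(c)$ and sum over $\cC_h$. Since
\[
  \sum_{c\in\cC_h}q_j(c)U_j(c)=\E_{\pi_j}u_{j,h}(x_h),
  \qquad
  \sum_{c\in\cC_h}q_j(c)v_j(c)=\E_{\pi_j}u_{j,h+1}(x_{h+1}),
\]
the result is a recursion in $h$. Unroll it using $(1+1/H)^{2H}\le e^2$,
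inequality \eqref{eq:bias}, and the Cauchy--Schwarz bound
$\sum_h\sum_{c\in\cC_h}\sqrt{q_j(c)}\le\sqrt{HM}$. By the choice of $n$,
\begin{equation}
  \E\,u_{j,1}(x_1)
  \le e^2\left(4\sqrt{\frac{HM\iota}n}+\frac{16H^2M\iota}{n\eta}
  +H\eta\right)
  \le3e^2H\eta\le23H\eta .
  \label{eq:self}
\end{equation}
Here the expectation is over the initial state only.

\paragraph{Coverage of all allowed policies.}
Fix any $\pi\in\Pi(\Omega)$. If $(x,a)\in\Omega_h$ lies in the cell $c$,
then \eqref{eq:optimism} can be written as
\[
  u_{j,h}(x)\ge\frac{b_j(c)+P_hu_{j,h+1}(x,a)}{g_{j,h}(x,c)} .
\]
Applying this at steps $1,\ldots,H$ of an episode of $\pi$ gives
\begin{equation}
  \E\,u_{j,1}(x_1)\ge
  \E_\pi\sum_{h=1}^Hb(c_h)\prod_{i=1}^h\frac1{g_{j,i}(x_i,c_i)} .
  \label{eq:change}
\end{equation}

We next bound these products from below, on average over $j$, along each
fixed trajectory. Fix $h$ and put $s_j=\sum_{i\le h}\bar g_{j,i}(x_i,c_i)$.
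If $s_j<h+2$, then $s_j<3H$ and none of the $h$ gains is truncated. In
that case $g\le e^{g-1}$ shows that the product is at least $e^{h-s_j}$.
If $s_j\ge h+2$, then $e^{h-s_j}-e^{-2}\le0$. In both cases the product is
at least $e^{h-s_j}-e^{-2}$. By \eqref{eq:hedge}, the average of the $s_j$
is at most $h+1$. Jensen's inequality now gives
\[
  \frac1J\sum_{j=1}^J\prod_{i=1}^h\frac1{g_{j,i}(x_i,c_i)}
  \ge e^{-1}-e^{-2}>\frac15 .
\]
Averaging \eqref{eq:change} over $j$ and using \eqref{eq:self}, we obtain
\begin{equation}
  \E_\pi\sum_hb(c_h)\le115H\eta
  \qquad\text{for all }\pi\in\Pi(\Omega).
  \label{eq:cover}
\end{equation}
This argument needs no union bound over policies.

In Eliminate, the count $k(c)$ has mean $\xi\ge n\max_jq_j(c)$. If
$\xi\ge4\iota$, then $k(c)\ge\xi/4$ by \eqref{eq:count}. If $\xi<4\iota$,
then $b(c)\ge1/2$. Either way, $\min\{1,\sqrt{\iota/k(c)}\}\le2b(c)$. With
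\eqref{eq:bias} and \eqref{eq:cover}, this yields
\begin{equation}
  \E_\pi\sum_h\beta(c_h)\le230H^2\eta+H\eta\le231H^2\eta
  \qquad\text{for all }\pi\in\Pi(\Omega).
  \label{eq:beta}
\end{equation}

\paragraph{Elimination preserves validity.}
We show by backward induction that
\begin{equation}
  \un Q(c)\le Q_h^\star(p)\le\ov Q(c)\quad(p\in c\in\cC_h),
  \qquad
  \un V_h\le V_h^\star\le\ov V_h .
  \label{eq:sandwich}
\end{equation}
The bounds on $Q_h^\star$ follow from \eqref{eq:hoeff} and the bounds on
$V_{h+1}^\star$. Each cell of $\cC_h(x)$ contains a pair with state $x$,
so $\un V_h(x)\le V_h^\star(x)$. An optimal action at $x$ exists because
$Q_h^\star$ is continuous. By (V1) its cell belongs to $\cC_h(x)$, so
$\ov V_h(x)\ge V_h^\star(x)$. This completes the induction. The cell of
any optimal pair satisfies $\ov Q(c)\ge V_h^\star(x)\ge\un V_h(x)$, which
proves (V1) for $\Omega'$.

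For (V2), take $(x,a)\in\Omega_h'$ with cell $c$. Using
\eqref{eq:sandwich}, the retention rule and $\ov V_h-\un V_h\le W_h$,
\[
  \gap_h(x,a)\le\ov V_h(x)-\un Q(c)
  \le\bigl(\ov V_h(x)-\un V_h(x)\bigr)+\bigl(\ov Q(c)-\un Q(c)\bigr)
  \le2W_h(x).
\]
We also have $\dist(x,X_h)\le\min\{1,\beta(c)\}$. This is immediate if
$k(c)=0$. Otherwise $c$ contains an observed pair, so the distance is at
most $\ell(c)$. Writing $v=\wh E_c\un V_{h+1}\le\wh E_c\ov V_{h+1}$, we
find
\[
  W_h(x)\ge\ov Q(c)-\un Q(c)
  \ge\min\{H-h+1-v,\beta(c)\}+\min\{v,\beta(c)\}
  \ge\min\{1,\beta(c)\}.
\]
Thus $\Delta_h(x,a)\le2W_h(x)$. Since also $\Delta_h\le H$, property (V2)
holds for $(\Omega',G')$.

For (V3), let $c$ attain the maximum in $W_h(x)$, and let $a$ be the
action fixed for $(x,c)$. Two applications of \eqref{eq:hoeff} give
\[
  W_h(x)\le4\beta(c)+P_h(\ov V_{h+1}-\un V_{h+1})(x,a)
  \le4\beta(c)+P_hW_{h+1}(x,a),
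\]
where $W_{H+1}=0$. Given $\pi\in\Pi(\Omega')$ and $h$, consider the policy
that follows $\pi$ before step $h$ and chooses these maximizing cells from
then on. It belongs to $\Pi(\Omega)$. Unrolling the last display along it
and applying \eqref{eq:beta} gives $\E_\pi W_h(x_h)\le924H^2\eta$. Hence
\[
  \E_\pi\sum_hG_h'(x_h)\le1848H^3\eta=3696LH^4r'\le H\kappa r' .
\]
So $(\Omega',G',r')$ is valid. By induction, every triple reached on $\cE$
is valid.

\paragraph{Length and regret of one phase.}
Suppose that $\gamma\le4^{-(d+2)}$, so that a phase is planned. The
calculation \eqref{eq:rmin} applies and gives $J\le13dH^3\iota$. Moreover,
$n\le17HM\iota/\eta^2$, $\eta\ge2Hr/\lambda$ and $M\le Z\lambda^d$. The
planned number of episodes is therefore
\begin{equation}
  2HJn\le\frac{DZ\lambda^{d+2}}{r^2}=K\gamma\lambda^{d+2}\le K\sqrt\gamma .
  \label{eq:length}
\end{equation}
We claim that $r\sqrt\gamma\le\rho$. For $r<\rho$ this follows from
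$\gamma<1$, and for $r\ge\rho$ it follows from \eqref{eq:gamma}. Every
policy used in the phase belongs to $\Pi(\Omega)$. The regret of the phase
is thus at most
\begin{equation}
  H\kappa r\cdot K\sqrt\gamma\le H\kappa K\rho .
  \label{eq:phase}
\end{equation}

\paragraph{The two early exits.}
If the loop ends because $\gamma>4^{-(d+2)}$, then \eqref{eq:gamma} gives
$r<4^{(d+2)/(z+2)}\rho\le2^{d+2}\rho$. Cleanup then costs at most
$2^{d+2}H\kappa K\rho$. If the loop ends because the planned phase does
not fit, then by \eqref{eq:length} fewer than $K\sqrt\gamma$ episodes
remain. The bound \eqref{eq:phase} then applies to Cleanup.

\paragraph{Contraction of the scale.}
Suppose that all $B_0$ phases are completed, and let $r_m$ be the scale
after phase $m$. Each phase has $\lambda\ge2$. If it starts at a scale
$r\ge\rho$, the maximality of $\lambda$ and \eqref{eq:gamma} give
\[
  \lambda^2\ge2\lambda>\gamma^{-1/[2(d+2)]}\ge(r/\rho)^{1/(d+2)},
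\]
and hence
\[
  \log\frac{r'}\rho\le\left(1-\frac1{2(d+2)}\right)\log\frac r\rho .
\]
If some $r_m$ is below $\rho$, so is $r_{B_0}$. Otherwise we iterate this
inequality. Since $r_0\le1$ and $\rho\ge K^{-1/2}$,
\[
  \log\frac{r_{B_0}}\rho\le e^{-B_0/[2(d+2)]}\,\frac{\log K}2\le\frac12 .
\]
In both cases Cleanup costs at most $\sqrt e\,H\kappa K\rho$.

\paragraph{Totals.}
Adding \eqref{eq:phase} for at most $B_0$ phases to the cost of Cleanup
proves \eqref{eq:main}.

A phase uses $\lceil J/I\rceil+1$ batches. By \eqref{eq:small}, we have
$I\ge\log(1/\eta)\ge1$ and
\[
  \log\frac2{r'}=\log\frac{4LH}\eta\le(2+\log L)\log\frac1\eta .
\]
Thus $J/I\le13dH^3(2+\log L)$, and a phase uses at most
$14dH^3(2+\log L)$ batches. Cleanup adds one more. This count does not
rely on $\cE$.
\end{proof}

Since $R(K)\le HK$, the expected regret exceeds the right side of
\eqref{eq:main} by at most $H/K$. The next theorem shows that the order
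$\log\log K$ is necessary for such a guarantee. It adapts the standard
argument for batched bandits \cite{perchet,gao} to the present model.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Fix $d_S$, $d_A$, $H$ and $L$. For every algorithm with at most $B$
adaptively chosen batches, there is an MDP satisfying \eqref{eq:lip}, and
\eqref{eq:zoom} with $z=0$ and $C_0=2H(9\kappa)^d$, on which
\[
  \E R(K)\ge\frac{K^{1/(2-2^{1-B})}}{32B^2}.
\]
Consequently, for fixed $d$, $H$ and $L$, attaining regret
$\widetilde\cO(K^{(z+1)/(z+2)})$ for every $(z,C_z)$ has batch complexity
$\Theta(\log\log K)$.
\end{theorem}

\begin{proof}
Let the state always be $0$, and take $X_h=\{0\}$. Put $a^+=(1,\ldots,1)$,
$a^-=(0,\ldots,0)$ and
$\varphi_\pm(a)=\max\{0,\frac12-\|a-a^\pm\|_\infty\}$, so that
$\varphi_+\varphi_-=0$. For $|\theta|\le1/4$, define
\[
  f_\theta=\tfrac14+(\tfrac12+\theta)\varphi_+
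  +(\tfrac12-\theta)\varphi_- .
\]
This function is $1$-Lipschitz with values in $[1/4,5/8]$. In instance
$\theta$, rewards are Bernoulli with mean $f_\theta(a)$ at step $1$ and
$f_0(a)$ at later steps. Every gap is at least
$\frac14\dist(a,\{a^+,a^-\})$. Hence $\{\Delta_h\le\kappa\ell\}$ lies
within $4\kappa\ell$ of two points, and $N_\ell\le C_0$.

Let $0=T_0\le\cdots\le T_B=K$ be the batch endpoints. Put
$\sigma=K^{1/(2-2^{1-B})}$ and $\tau_j=\sigma^{2-2^{1-j}}$. Then
$\tau_0=1$, $\tau_B=K$ and $\tau_j=\sigma\sqrt{\tau_{j-1}}$. At least one
of the events $E_j=\{T_{j-1}<\tau_{j-1},\ T_j\ge\tau_j\}$, $1\le j\le B$,
always occurs. Fix $j$ with $\Pr_0(E_j)\ge1/B$, and set
$\theta=1/(4\sqrt{\tau_{j-1}})$.

For an episode $t\le\lceil\tau_j\rceil$ with first action $a_1^t$, let
$F_t^\pm=E_j\cap\{\varphi_\pm(a_1^t)=0\}$. These events are determined by
the learner's random seed and the rewards of the first
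$\lfloor\tau_{j-1}\rfloor$ episodes. On this information, the likelihood
ratio $d\Pr_0/d\Pr_{\pm\theta}$ has second moment under $\Pr_{\pm\theta}$
at most
\[
  \left(1+\frac{(\theta/2)^2}{3/16}\right)^{\tau_{j-1}}\le e^{1/12}<2 .
\]
Since $F_t^+\cup F_t^-=E_j$, the Cauchy--Schwarz inequality gives
\[
  \Pr_\theta(F_t^+)+\Pr_{-\theta}(F_t^-)
  \ge\frac{\Pr_0(F_t^+)^2+\Pr_0(F_t^-)^2}2\ge\frac1{4B^2}.
\]
On $F_t^\pm$, the action $a_1^t$ has gap at least $\theta$ in instance
$\pm\theta$. Summing over $t$, the two expected regrets add up to at least
$\tau_j\theta/(4B^2)=\sigma/(16B^2)$. This proves the lower bound.

Finally, $\sigma\ge\sqrt K\cdot K^{2^{-B-1}}$, so regret
$\widetilde\cO(\sqrt K)$ on these instances forces $B=\Omega(\log\log K)$.
Theorem~\ref{thm:upper} supplies the matching upper bound.
\end{proof}

\end{document}
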